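# TURNING POINTS AND INFLECTIONS IN DIAGNOSTIC PLOTS FOR MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

Lindsay and Roeder (1997) counted the crossings of a mixture with its moment-matched $p$-component approximation. Diagnostic plots, however, are read by their modes and bends, and a count of crossings does not limit the number of these. We show that a mixture of $k\ge2$ normal, logistic or extreme value distributions with a common scale, drawn on the probability paper of its own family, has at most $2k-3$ inflections, and that this bound is attained. Weibull mixtures with a common shape are included. The proof rests on a variation diminishing property for quantile functions, which also shows that widening a normal smoothing kernel never adds inflections on normal paper. For a mixture that differs from its moment-matched approximation, the density ratio has exactly $2p-1$ turning points in a strictly totally positive family. The difference of the quantile functions has exactly $2p-2$ in the location family of a positive Pólya frequency density.

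*Key words and phrases.* Mixtures, probability paper, total positivity, dispersive order, inflection points, diagnostic plots.

**1. Introduction.** Let $f(x;\theta)$ be a one-parameter family of univariate densities. A probability measure $Q$ on the parameter space determines the mixture density

$$g(x;Q)=\int f(x;\theta)\,dQ(\theta),\tag{1}$$

with distribution function $G(x;Q)$. When $Q$ has finite support, the number of its support points, or components, is often judged from a plot.

Our starting point is the work of Lindsay and Roeder (1997), who extended a theorem of Shaked (1980). Suppose that $Q_p$ has $p$ support points and that

$$E[X^j;P]=E[X^j;Q_p],\qquad j=1,\ldots,2p-1.\tag{2}$$

They showed that, in a strictly totally positive family, either the two mixtures coincide or their densities cross exactly $2p$ times and their distribution functions exactly $2p-1$ times. In discussing plots they also point to other features. One is the bimodality of the ratio of a two-component normal mixture to the matching normal density [Roeder (1994)]. Another is the shape of the normal probability plot. Crossings give only lower bounds for such features: the function $x+2\sin x$ meets no level more than three times, yet it has infinitely many modes. We therefore ask how many modes and bends these plots can have.

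Our main answer concerns probability paper. The plot of a distribution function $G$ on the paper of a distribution $F$ is the graph of

$$T(x)=F^{-1}(G(x)),\tag{3}$$

which is straight when $G$ is a shifted and rescaled copy of $F$. It has long been the practice to read each place where this curve flattens as a boundary between two populations. See Harding (1949), Cassie (1954) and Sinclair (1974) for normal paper, and Kao (1959) for the use of Weibull paper with mixtures. Jiang and Murthy (1995) catalogued the shapes produced by two Weibull components. We know of no bound for a general number of components, on any paper.

Let $G$ be a mixture of $k\ge2$ copies of $F$ with distinct locations and a common, unspecified scale. Theorems 4.2 and 4.4 show that if $F$ is normal, logistic or log-gamma (which includes the extreme value law), then the slope of (3) has at most $k-1$ troughs. The number of inflections is odd and at most $2k-3$, and the bound is attained. In these models, then, the classical rule applied to the population curve never overcounts. The assumption of a common scale cannot be dropped.

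The tool is Theorem 3.2. Lewis and Thompson (1981) showed that convolution with a log-concave density preserves the dispersive order. We show that convolution with a Pólya frequency density cannot create an alternating pattern of greater and smaller dispersion, even when the standard of comparison changes, in an ordered way, along the pattern. This also gives an analog for normal paper of Silverman's (1981) theorem that the number of modes does not increase with the bandwidth (Theorem 4.5). The case of no inflections, that is, the preservation of concavity of $\Phi^{-1}\circ G$, is known from Ehrhard's inequality; see Barthe and Huet (2009).

For the pair in (2) we obtain exact counts. The density ratio turns $2p-1$ times (Theorem 3.1), and in Pólya location families the difference of the quantile functions turns $2p-2$ times (Theorem 3.4). Theorem 4.1 extends Roeder's bimodality theorem to any number of components. Section 5 gives applications, including a finite-sample lower confidence bound for $k$ that requires no fitting.

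**2. Background.**

2.1. *The models.* The kernel $f(x;\theta)$ is *strictly totally positive* (STP) if $\det[f(x_i;\theta_j)]>0$ whenever $x_1<\cdots<x_m$ and $\theta_1<\cdots<\theta_m$, for every $m$. One-parameter exponential families in natural form have this property.

We call $F$ a *Pólya distribution* if it has a density $f$, positive on the whole line, for which all such determinants of $f(x-\theta)$ are nonnegative. The corresponding mixtures are the convolutions $F*Q$. By Schoenberg (1951), the determinant condition holds exactly when the characteristic function has the form

$$e^{ibt-ct^2}\prod_j\frac{e^{-ia_jt}}{1-ia_jt},\qquad b,a_j\in\mathbb R,\quad c\ge0,\quad\sum a_j^2<\infty.\tag{4}$$

Standard examples are the normal, the logistic and the *log-gamma* distribution [Karlin (1968), Chapter 7]. The last is the law of $\log W$, where $W$ is gamma with a fixed shape $\alpha>0$. For $\alpha=1$ it is the extreme value law $1-\exp(-e^x)$.

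A Pólya density is log-concave, so it is continuous and has all moments. We use two further consequences of (4). First, $F$ is a weak limit of laws of finite sums $b+\sum a_jE_j$, where the $E_j$ are independent standard exponential variables. Second, for each $\sigma>1$ there is a unique distribution $H_\sigma$ such that

$$F(x/\sigma)=(F*H_\sigma)(x).\tag{5}$$

Indeed, $(1-iat)/(1-ia\sigma t)$ is the characteristic function of a mixture of a point mass and an exponential law, and (5) follows by taking products and limits. Thus every straight line of slope between 0 and 1 on the paper of $F$ is itself the plot of a mixture.

2.2. *Sign changes, turns and dispersion.* Write $S^-(a)$ for the number of sign changes of a function or vector $a$, with zeros ignored. Points $x_1<\cdots<x_n$ form a *zigzag* of $a$, of length $n\ge 2$, if the steps $a(x_{i+1})-a(x_i)$ are nonzero and alternate in sign. Its points are then alternately *high* and *low*.

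The number of *turns*, $V(a)$, is the supremum of $n-2$ over all zigzags, with $V(a)=0$ for a constant. When finite, it is the number of interior peaks and troughs, a flat extremum being counted once. For a $C^1$ function on an interval, $V(a)=S^-(a')$. The number of *inflections* of the plot (3) is $V(T')$, which equals $S^-(T'')$ when $T$ is $C^2$.

We quote three facts from Lindsay and Roeder (1997). In each, the two mixtures are assumed to differ.

(i) If $f$ is STP and (2) holds, then $g(\cdot;P)-g(\cdot;Q_p)$ has $2p$ sign changes, in the order $(+,-,\ldots,+)$. This is their Theorem 3.2.

(ii) If (2) holds, then $G(\cdot;P)-G(\cdot;Q_p)$ has at least $2p-1$ sign changes. This half of their Theorem 3.3 uses only the orthogonality of the difference to polynomials of degree at most $2p-2$.

(iii) Let $g(x;Q,\tau)$ denote a mixture of normal densities with variance $\tau$. If $Q_{p+1}$ has $p+1$ support points, $\tau_p>\tau$, and $g(\cdot;Q_{p+1},\tau)$ and $g(\cdot;Q_p,\tau_p)$ share their first $2p$ moments, then the first minus the second has $2p+2$ sign changes, in the order $(-,+,\ldots,-)$. This is their Theorem 4.2.

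Let $\mathcal D$ be the class of continuous, strictly increasing distribution functions on $\mathbb R$. It is closed under convolution with any distribution. Weak convergence to a member of $\mathcal D$ implies pointwise convergence of quantile functions. For $L,M\in\mathcal D$, the *dispersive order* $L\preceq M$ means that $M^{-1}-L^{-1}$ is nondecreasing. Finally, $\Phi_t$ denotes the normal distribution with mean 0 and variance $t$, and $\Phi=\Phi_1$.

**3. One-parameter models.** We begin with the density ratio. The matrix fact needed here, that a totally positive stochastic matrix does not add turns, is familiar from corner cutting in curve design [Goodman and Micchelli (1988)]. Karp, Vishnyakova and Zhang (2024) treat unimodal ratios of integral transforms and report an extension by Derbazi to several modes. We combine that fact with the device of Lindsay and Roeder's Lemma 3.1.

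THEOREM 3.1. *Let $f$ be STP, let $Q_p$ have $p$ support points, and let $P$ be any mixing distribution with $g(\cdot;P)$ finite. Then $R=g(\cdot;P)/g(\cdot;Q_p)$ satisfies $V(R)\le2p-1$. If* (2) *holds and the mixtures differ, then $V(R)=2p-1$. In that case $R$ has $p$ troughs, all below* 1, *and $p-1$ peaks, all above* 1.

PROOF. Put $\chi=P+Q_p$. Divide the parameter space into the $p$ support points of $Q_p$ and the $p+1$ remaining intervals, and discard the $\chi$-null pieces. This leaves ordered sets $B_1<\cdots<B_m$, with $m\le2p+1$. On $B_l$ the derivative $dP/d\chi$ is a constant $h_l$. If $m=1$, then $R$ is constant, so let $m\ge2$.

Given $x_1<\cdots<x_n$, set

$$A_{il}=\frac{\int_{B_l}f(x_i;\theta)\,d\chi(\theta)}{\int f(x_i;\theta)\,d\chi(\theta)},\qquad U_{ij}=\sum_{l>j}A_{il},\qquad C_{ij}=U_{i+1,j}-U_{ij}.$$

The rows of $A$ sum to 1. Its minors are integrals of positive determinants, so they are positive. The numbers $r_i=R(x_i)/[1+R(x_i)]$ equal $\sum_lA_{il}h_l$, and summation by parts gives

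$$r_{i+1}-r_i=\sum_{j=1}^{m-1}C_{ij}(h_{j+1}-h_j).$$

Consider the minor of $C$ with rows $i,\ldots,i+q-1$ and columns $j_1<\cdots<j_q$. It equals the determinant with rows $i,\ldots,i+q$ and columns $1,U_{\cdot j_1},\ldots,U_{\cdot j_q}$. Subtract from each column the next one. The columns become sums of columns of $A$ over $q+1$ successive nonempty blocks, so the determinant is positive.

By Fekete's criterion, a matrix whose minors on consecutive rows are positive has all minors positive. Such a matrix satisfies $S^-(Cv)\le S^-(v)$ [Pinkus (2010), Chapters 2 and 3]. Hence the steps $r_{i+1}-r_i$ change sign at most $m-2\le2p-1$ times.

Under (2), fact (i) supplies $2p+1$ points at which $R-1$ has signs $(+,-,\ldots,+)$. There is a trough below 1 between consecutive plus points and a peak above 1 between consecutive minus points. These account for all $2p-1$ turns. □

Quantile functions are not linear in the mixing distribution, and they need a different argument. Let $\varepsilon_1,\ldots,\varepsilon_n$ be alternating signs and let $L_1,\ldots,L_n\in\mathcal D$. We call $(L_i,\varepsilon_i)$ an *alternating system* if

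$$\varepsilon_i(L_i^{-1}-L_{i+1}^{-1})\ \text{ is nondecreasing},\qquad i=1,\ldots,n-1.\tag{6}$$

That is, each member with a plus sign is at least as dispersed as its neighbors. We say that $G\in\mathcal D$ *oscillates across* the system if there are $0<u_1<v_1\le u_2<v_2\le\cdots\le u_n<v_n<1$ with

$$\varepsilon_i\bigl\{[G^{-1}(v_i)-G^{-1}(u_i)]-[L_i^{-1}(v_i)-L_i^{-1}(u_i)]\bigr\}>0,\qquad i=1,\ldots,n.\tag{7}$$

THEOREM 3.2. *Let $F$ be a Pólya distribution, let $G\in\mathcal D$, and let $(L_i,\varepsilon_i)$ be an alternating system. Then $(F*L_i,\varepsilon_i)$ is an alternating system. If $F*G$ oscillates across it, then $G$ oscillates across $(L_i,\varepsilon_i)$.*

PROOF. As in the classical linear theory, we treat one exponential factor at a time.

*Step* 1. Fix $a>0$, and let a tilde denote convolution with the law of $aE$. Then

$$\tilde G(x)=a^{-1}\int_{-\infty}^xG(y)e^{-(x-y)/a}\,dy,\qquad a\tilde G'=G-\tilde G>0.$$

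For $L\in\mathcal D$, put

$$d(x)=x-L^{-1}(G(x)),\qquad\tilde d(x)=x-\tilde L^{-1}(\tilde G(x)).$$

Thus $d(x)$ is the value of $G^{-1}-L^{-1}$ at $G(x)$, and likewise for $\tilde d$. The function $d$ is continuous and $\tilde d$ is $C^1$. Since $\tilde L(x-\tilde d(x))=\tilde G(x)$ and $L(x-d(x))=G(x)$,

$$\tilde d'(x)=1-\frac{\tilde G'(x)}{\tilde L'(x-\tilde d(x))}=\frac{L(x-\tilde d(x))-L(x-d(x))}{a\tilde L'(x-\tilde d(x))}.$$

Therefore

$$\operatorname{sign}\tilde d'(x)=\operatorname{sign}\,[d(x)-\tilde d(x)].\tag{8}$$

Suppose that $\varepsilon\tilde d'(x)>0$ for some sign $\varepsilon$ and some point $x$. Let $(w,x]$ be the largest interval ending at $x$ on which $\varepsilon\tilde d'>0$. We claim that

$$\varepsilon[d(x)-d(x')]>0\quad\text{for some }x'\in(w,x).\tag{9}$$

If $w$ is finite, then $\tilde d'(w)=0$, and (8) gives

$$\varepsilon d(w)=\varepsilon\tilde d(w)<\varepsilon\tilde d(x)<\varepsilon d(x).$$

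Any $x'$ slightly larger than $w$ will do. If $w=-\infty$, consider the continuous function $y\mapsto G(y)-L(y-\tilde d(x))$. Its exponentially weighted average over $y<x$ is $\tilde G(x)-\tilde L(x-\tilde d(x))=0$, so it vanishes at some $x'<x$. There $\varepsilon d(x')=\varepsilon\tilde d(x)<\varepsilon d(x)$. This proves (9).

*Step* 2. If $d$ is nondecreasing, (9) shows that $\tilde d'$ is never negative. Hence convolution with $aE$ preserves $\preceq$, and $(\tilde L_i,\varepsilon_i)$ is an alternating system.

Suppose that $\tilde G$ oscillates across it. Define $d_i$ and $\tilde d_i$ as above, with $L=L_i$. The mean value theorem gives $x_1<\cdots<x_n$ with $\varepsilon_i\tilde d_i'(x_i)>0$. Let $w_i$ and $x_i'$ be the corresponding points from Step 1. Since

$$\tilde d_{i+1}-\tilde d_i=(\tilde L_i^{-1}-\tilde L_{i+1}^{-1})\circ\tilde G,$$

condition (6) gives $\varepsilon_i\tilde d_{i+1}'(x_i)\ge\varepsilon_i\tilde d_i'(x_i)>0$. Thus $\varepsilon_{i+1}\tilde d_{i+1}'(x_i)<0$, which forces $w_{i+1}>x_i$. It follows that

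$$x_1'<x_1<x_2'<x_2<\cdots<x_n'<x_n.$$

By (9), inequality (7) holds with $u_i=G(x_i')$ and $v_i=G(x_i)$.

*Step* 3. Reflection replaces $G^{-1}(u)$ by $-G^{-1}(1-u)$. It preserves $\preceq$ and merely reverses the order of the intervals in (7), so the conclusions of Step 2 also hold for $a<0$. Translations change nothing. By induction, both assertions hold with $F$ replaced by the law of any finite sum $b+\sum a_jE_j$.

Take such laws $F_m\to F$. The quantile functions of $F_m*G$ and $F_m*L_i$ converge pointwise to those of $F*G$ and $F*L_i$. Condition (6) passes to the limit. If the finitely many strict inequalities (7) hold after convolution with $F$, then they hold after convolution with some $F_m$, and the second assertion follows. □

LEMMA 3.3. *Let $F$ be a Pólya distribution and let $Q$ have $k$ support points. Let $(L_i,\varepsilon_i)$ be an alternating system in which any two members are comparable under $\preceq$. If $F*Q$ oscillates across $(F*L_i,\varepsilon_i)$, then at most $k-1$ of the signs are positive.*

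PROOF. Let $Q$ have support $\theta_1<\cdots<\theta_k$ and cumulative weights $\Pi_1<\cdots<\Pi_k=1$. Let $L_{\min}$ and $L_{\max}$ be a least and a most dispersed member of the system. For small $\eta>0$, put $J_j=[\Pi_j,\Pi_j+\eta]$ for $j<k$.

Define a continuous function $q_\eta$ on $(0,1)$, with $q_\eta(\Pi_1/2)=\theta_1$, through its increments. On $J_j$ they are $c_j$ times those of $L_{\max}^{-1}$, where $c_j$ is chosen to make the total increment $\theta_{j+1}-\theta_j$. Elsewhere they are $\eta$ times those of $L_{\min}^{-1}$. Then $q_\eta$ is an increasing bijection onto $\mathbb R$, so it is the quantile function of some $Q_\eta\in\mathcal D$. As $\eta\to0$, we have $Q_\eta\to Q$ weakly and $c_j\to\infty$.

Fix $\eta$ so small that $\eta<1<c_j$ for all $j$ and $F*Q_\eta$ still oscillates across $(F*L_i,\varepsilon_i)$. By Theorem 3.2, $Q_\eta$ oscillates across $(L_i,\varepsilon_i)$. Every function $q_\eta-L_i^{-1}$ increases on each $J_j$ and decreases on each complementary interval. Hence each interval $[u_i,v_i]$ with a plus sign meets some $J_j$. No two of them meet the same $J_j$, since an interval with a minus sign would then lie inside it. There are only $k-1$ intervals $J_j$. □

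The first consequence concerns the horizontal distance between two distribution functions, which is the shift function of Doksum (1974) on the probability scale.

THEOREM 3.4. *Let $F$ be a Pólya distribution, let $Q_p$ have $p$ support points, let $P$ be arbitrary, and put*

$$\Delta=(F*P)^{-1}-(F*Q_p)^{-1}.$$

*Every zigzag of $\Delta$ has at most $p-1$ downward steps, so $V(\Delta)\le2p-2$. If* (2) *holds and $P\ne Q_p$, then $V(\Delta)=2p-2$.*

PROOF. A given zigzag persists when $P$ is replaced by $P*\Phi_t$ with $t$ small, so we may assume that $P\in\mathcal D$. Apply Lemma 3.3 with every $L_i$ equal to $P$ and with the steps of the zigzag as the intervals. The downward steps carry the plus signs. This proves the bound.

If $P\ne Q_p$, the mixtures differ, because (4) has no zeros. The sign of $\Delta$ at $G(x;Q_p)$ is opposite to that of $G(x;P)-G(x;Q_p)$. Under (2), fact (ii) therefore gives a zigzag of length $2p$. □

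**4. Location mixtures with unspecified scale.** We first treat the moment-matched normal mixture with unknown variance. The case $p=1$ of the next result is the bimodality theorem of Roeder (1994), with the heights of the modes supplied by Lindsay and Roeder (1997).

THEOREM 4.1. *Under the assumptions of* (iii), *the ratio $g(x;Q_{p+1},\tau)/g(x;Q_p,\tau_p)$ has exactly $p+1$ modes, all above* 1, *and exactly $p$ antimodes, all below* 1.

PROOF. The denominator is $g(x;P,\tau)$ with $P=Q_p*\Phi_{\tau_p-\tau}$. Theorem 3.1, applied to the reciprocal of the ratio, allows at most $2p+1$ turns. The sign pattern in (iii) forces $p+1$ peaks above 1 and $p$ troughs below 1. □

We now turn to probability paper, where no approximation has to be fitted. The full result uses the following property of the distributions in (5).

CONDITION D. Each $H_\sigma$ belongs to $\mathcal D$, and $H_\sigma\preceq H_{\sigma'}$ whenever $1<\sigma<\sigma'$.

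THEOREM 4.2. *Let $F$ be a Pólya distribution, let $k\ge2$, and let*

$$G(x)=\sum_{j=1}^k\pi_jF\Bigl(\frac{x-\theta_j}{\lambda}\Bigr),\qquad T=F^{-1}\circ G,$$

*with positive weights, $\theta_1<\cdots<\theta_k$ and $\lambda>0$.*

(a) *For every $c$, the set $\{x:T'(x)<c\}$ consists of at most $k-1$ intervals. If $k=2$, the plot has exactly one inflection.*

(b) *Under Condition* D, *every zigzag of $T'$ has at most $k-1$ low points. The number of inflections is odd and at most $2k-3$. The plot is concave on its first arc and convex on its last.*

(c) *Under Condition* D, *for any fixed weights, there are exactly $2k-3$ inflections once all the gaps $(\theta_{j+1}-\theta_j)/\lambda$ are sufficiently large.*

PROOF. By rescaling $x$, take $\lambda=1$. Then $G=F*Q$, where $Q$ has $k$ support points. Since $f$ is log-concave, $I=f\circ F^{-1}$ is concave, and Jensen's inequality gives

$$0<T'(x)=\frac{\sum_j\pi_jI(F(x-\theta_j))}{I(G(x))}\le1.\tag{10}$$

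Also $x-\theta_k\le T(x)\le x-\theta_1$, so $T'$ has upper limit 1 in both tails. It is not identically 1, because $G$ has a larger variance than $F$. Hence $V(T')\ge1$. Moreover, a zigzag of $T'$ that begins or ends at a low point can be lengthened. So if $V(T')$ is finite, it is odd, and $T'$ falls first and rises last.

(a) Suppose that $\{T'<c\}$ has $k$ or more components. Then there are $x_1<\cdots<x_{2k-1}$ with $T'<c$ at the odd-numbered points and $T'\ge c$ at the even-numbered points. By (10), $0<c\le1$. Choose $\sigma$ slightly larger than $1/c$. The derivative of $\sigma T(x)-x$ is then negative at the odd points and positive at the even points, so this function has a zigzag with $k$ downward steps. By (5), it equals $(F*H_\sigma)^{-1}-G^{-1}$ evaluated at $G(x)$. This contradicts Theorem 3.4.

When $k=2$, it follows that $T'$ has no zigzag of the form low, high, low. Thus $V(T')=1$.

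(b) Let $x_1<\cdots<x_n$ be a zigzag of $T'$, and put $s_i=1/T'(x_i)$. Give the low points the sign $\varepsilon_i=+1$ and the high points the sign $\varepsilon_i=-1$. By (10), $s_i\ge1$, with strict inequality at the low points. For small $\eta>0$, the numbers $\sigma_i=s_i-\varepsilon_i\eta$ therefore satisfy

$$\sigma_i>1,\qquad\varepsilon_i(\sigma_i-\sigma_{i+1})>0.$$

By Condition D, $(H_{\sigma_i},\varepsilon_i)$ is an alternating system in which any two members are comparable.

The function $G^{-1}-(F*H_{\sigma_i})^{-1}$, evaluated at $G(x)$, is $x-\sigma_iT(x)$. Its derivative at $x_i$ is $1-\sigma_i/s_i$, which has sign $\varepsilon_i$. Taking short intervals around the points $G(x_i)$, we see that $G$ oscillates across $(F*H_{\sigma_i},\varepsilon_i)$. By Lemma 3.3 there are at most $k-1$ low points. Hence $n\le2k-1$ and $V(T')\le2k-3$.

(c) As the gaps tend to infinity,

$$G(\theta_j)\to\pi_1+\cdots+\pi_{j-1}+\pi_jF(0),\qquad G'(\theta_j)\to\pi_jf(0).$$

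So $T(\theta_j)$ has a finite limit and $T'(\theta_j)$ has a positive limit, while the mean slope of $T$ over $(\theta_j,\theta_{j+1})$ tends to 0. Eventually $T'$ has a zigzag of length $2k-1$. □

It remains to verify Condition D. For the log-gamma family this involves positive stable laws. For $0<\beta<1$ and $\rho>0$, let $\psi_{\rho,\beta}$ be the function on $(0,\infty)$ with Laplace transform

$$\int_0^\infty e^{-tz}\psi_{\rho,\beta}(z)\,dz=t^{-\rho}\exp(-t^\beta).\tag{11}$$

It is the convolution of $z^{\rho-1}/\Gamma(\rho)$ with the positive stable law of index $\beta$, and so it is positive. On the line $\operatorname{Re}t=1$ we have

$$|\exp(-t^\beta)|\le\exp\{-|t|^\beta\cos(\pi\beta/2)\}.\tag{12}$$

The inversion integral along this line may therefore be differentiated freely, and $\psi_{\rho,\beta}(z)$ is smooth in $(\rho,\beta,z)$. The recursion in the next proof is the one for discrete self-decomposable laws in Steutel and van Harn (1979).

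LEMMA 4.3. *The function $z\mapsto\partial_\rho\log\psi_{\rho,\beta}(z)$ is nondecreasing.*

PROOF. Fix $\delta>0$ and $c>0$. Define sequences $a_n$ and $b_n$ by

$$\sum_{n\ge0}a_nw^n=(1-w)^{-\rho}e^{-c(1-w)^\beta},\qquad\sum_{n\ge0}b_nw^n=(1-w)^{-\rho-\delta}e^{-c(1-w)^\beta}.$$

Logarithmic differentiation gives

$$(n+1)a_{n+1}=\sum_{i=0}^n\kappa_{n-i}a_i,\qquad(n+1)b_{n+1}=\sum_{i=0}^n(\kappa_{n-i}+\delta)b_i,$$

where $\kappa_j=\rho+c\beta\prod_{i=1}^j(1-\beta/i)$ is positive and decreasing in $j$. In particular, all $a_n$ and $b_n$ are positive. Put $r_n=b_n/a_n$. The recursions for indices $n+1$ and $n$ yield

$$(n+1)a_{n+1}(r_{n+1}-r_n)=\delta\sum_{i\le n}b_i-\sum_{i<n}\kappa_{n-i}a_i(r_n-r_i),$$

$$0=\delta\sum_{i<n}b_i-\sum_{i<n}\kappa_{n-1-i}a_i(r_n-r_i).$$

Subtracting, we obtain

$$(n+1)a_{n+1}(r_{n+1}-r_n)=\delta b_n+\sum_{i<n}(\kappa_{n-1-i}-\kappa_{n-i})a_i(r_n-r_i).$$

By induction, $r_n$ is increasing.

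Now take $c=m^\beta$. Let $\mu_m$ and $\nu_m$ put masses $m^{-\rho}a_n$ and $m^{-\rho-\delta}b_n$, respectively, at the points $n/m$. If a bounded interval $J$ lies to the left of a bounded interval $J'$, then

$$\nu_m(J)\mu_m(J')\le\mu_m(J)\nu_m(J').$$

The Laplace transform of $\mu_m$ is the right side of (11) with $t$ replaced by $m(1-e^{-t/m})$, which tends to $t$. The same holds for $\nu_m$, with $\rho+\delta$ in place of $\rho$. By the extended continuity theorem [Feller (1971), Section XIII.1], the masses of bounded intervals converge to the integrals of $\psi_{\rho,\beta}$ and $\psi_{\rho+\delta,\beta}$. Shrinking the intervals to points shows that $\psi_{\rho+\delta,\beta}/\psi_{\rho,\beta}$ is nondecreasing. Take logarithms, divide by $\delta$ and let $\delta\to0$. □

THEOREM 4.4. *Condition* D *holds for the normal distribution, the logistic distribution, and every log-gamma distribution and its reflection. Hence all parts of Theorem* 4.2 *hold for these families.*

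PROOF. For the normal, $H_\sigma=\Phi_{\sigma^2-1}$ and the assertion is clear. In the other cases put $\beta=1/\sigma$.

For the logistic, $H_\sigma$ has characteristic function $\sinh(\pi t)/[\beta\sinh(\pi t/\beta)]$. By a standard Fourier integral, its density is

$$\frac{\sin\pi\beta}{2\pi(\cosh\beta x+\cos\pi\beta)}.$$

It follows that

$$H_\sigma^{-1}(u)=\frac1\beta\log\frac{\sin(\pi\beta u)}{\sin(\pi\beta(1-u))},\qquad\frac{d}{du}H_\sigma^{-1}(u)=\pi\cot(\pi\beta u)+\pi\cot(\pi\beta(1-u)).$$

The derivative decreases in $\beta$, and so it increases in $\sigma$.

Now let $W$ be gamma with shape $\alpha$. Put $\rho=\alpha(1-\beta)$ and

$$m_\beta(z)=\beta z^{-\alpha}\psi_{\rho,\beta}(z).$$

By (11),

$$\int_0^\infty\frac{z^\alpha t^{\alpha-1}e^{-tz}}{\Gamma(\alpha)}\,m_\beta(z)\,dz=\frac{\beta t^{\alpha\beta-1}\exp(-t^\beta)}{\Gamma(\alpha)},$$

which is the density of $W^{1/\beta}$. Integration over $t$ shows that $m_\beta$ is a probability density. If $Z_\beta$ has this density and is independent of $W$, then $W/Z_\beta$ has the law of $W^{1/\beta}$. Thus $H_\sigma$ is the law of $-\log Z_\beta$, and it belongs to $\mathcal D$.

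Let $M_\beta$ be the distribution function of $Z_\beta$. Computing $\Pr(W/Z_\beta>t)$ in two ways gives

$$\int_0^\infty e^{-tz}z^{\alpha-1}M_\beta(z)\,dz=t^{-\alpha}\int_{t^\beta}^\infty y^{\alpha-1}e^{-y}\,dy.$$

The right side equals $t^{-\alpha}\exp(-t^\beta)\int_0^\infty(t^\beta+y)^{\alpha-1}e^{-y}\,dy$. On $\operatorname{Re}t=1$ it therefore obeys the bound (12) up to a constant times a power of $|t|$. Hence $M_\beta(z)$ is $C^1$ in $(\beta,z)$, and we may differentiate under the inversion integral.

The derivative of the right side in $\beta$ is $-t^{-\rho}\exp(-t^\beta)\log t$. This is also the partial derivative of (11) in $\rho$. Consequently

$$z^{\alpha-1}\partial_\beta M_\beta(z)=\partial_\rho\psi_{\rho,\beta}(z).$$

Write $z_\beta(u)=M_\beta^{-1}(u)$. Implicit differentiation gives

$$\partial_\beta\log z_\beta(u)=-\frac{\partial_\beta M_\beta(z)}{z\,m_\beta(z)}=-\frac1\beta\,\partial_\rho\log\psi_{\rho,\beta}(z),\qquad z=z_\beta(u).$$

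By Lemma 4.3 this is nonincreasing in $u$. For $u<v$, the spacing $\log z_\beta(v)-\log z_\beta(u)$ is therefore nonincreasing in $\beta$, and so nondecreasing in $\sigma$. Reflection preserves the dispersive order, so Condition D holds for both $\log W$ and $-\log W$. □

REMARK. Condition D is not automatic. For the Laplace distribution, for example, $H_\sigma$ has an atom. We have not determined whether the bound $2k-3$ holds for every Pólya distribution when $k\ge3$.

REMARK. The common scale is needed. Take $G(x)=\frac12\Phi(x)+\frac12\Phi(x/\eta)$ on normal paper. For $x<0$, as $\eta\to0$, the plot and its slope converge to those of $T_0(x)=\Phi^{-1}(\frac12\Phi(x))$. The function $T_0(x)-x$ is negative and tends to 0 at $-\infty$, so there are $x_1<x_2<0$ with $T_0'(x_1)>T_0'(x_2)$. Also $T'(0)\to\infty$. By symmetry, $x_1,x_2,0,-x_2,-x_1$ is a zigzag of $T'$ for small $\eta$. These two components give at least three inflections.

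On normal paper, Theorem 3.2 also applies to distributions that are not finite mixtures.

THEOREM 4.5. *For any distribution $G$, the number of inflections of $T_t=\Phi^{-1}\circ(G*\Phi_t)$ is a nonincreasing function of $t>0$.*

PROOF. Let $0<t_0<t$. Take a zigzag of $T_t'$ of length $n$, and define $s_i$, $\varepsilon_i$ and $\sigma_i$ as in the proof of Theorem 4.2(b). Jensen's inequality, as in (10), gives $s_i\ge\sqrt t$. For small $\eta$ the numbers $\omega_i=(\sigma_i^2-t+t_0)^{1/2}$ are therefore positive, and $\varepsilon_i(\omega_i-\omega_{i+1})>0$.

As before, $G*\Phi_t$ oscillates across $(\Phi_{\sigma_i^2},\varepsilon_i)$. By Theorem 3.2 with $F=\Phi_{t-t_0}$, the distribution $G*\Phi_{t_0}$ oscillates across $(\Phi_{\omega_i^2},\varepsilon_i)$. The mean value theorem gives $y_1<\cdots<y_n$ with

$$\varepsilon_i[1/T_{t_0}'(y_i)-\omega_i]>0.$$

These points form a zigzag of $T_{t_0}'$ of length $n$. □

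**5. Applications.** Suppose that lifetimes have survival function

$$S(t)=\sum_{j=1}^k\pi_j\exp\{-(t/\eta_j)^b\},$$

with $k\ge2$ distinct scales and a common unknown shape $b$. Their logarithms follow an extreme value mixture with a common scale. The Weibull plot of $\log\{-\log S(t)\}$ against $\log t$ therefore has at most $2k-3$ inflections. Its slope is the ratio of the hazard at $t$ to the average hazard over $(0,t)$, so this ratio has at most $k-1$ troughs. The same bound on inflections holds for lognormal and log-logistic mixtures with a common shape, each on its own paper.

Theorem 4.2(b) also gives an inference about $k$. Let $G_n$ be the empirical distribution function of $n$ independent observations, and put $e_n=\{\log 40/(2n)\}^{1/2}$. By Massart (1990), $\sup|G_n-G|\le e_n$ with probability at least 0.95. Let $T^\pm=F^{-1}(G_n\pm e_n)$, with infinite values when the argument leaves $(0,1)$. On this event, for all $x<y$, the slope $T'$ takes somewhere in $(x,y)$ a value in the bracket

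$$\left[\frac{T^-(y)-T^+(x)}{y-x},\ \frac{T^+(y)-T^-(x)}{y-x}\right].$$

Suppose that, for some $m\ge2$, we find $2m-1$ successive nonoverlapping intervals such that each odd-numbered bracket lies strictly below its neighbors. On the same event $T'$ has a zigzag with $m$ low points. In any of the common-scale models of Theorem 4.4, we may then assert that $k\ge m+1$ with confidence at least 95%. The intervals may be chosen after looking at the plot, and no parameter has to be estimated.

Theorem 4.5 applies with $G=G_n$. The bandwidths of a normal kernel at which the smoothed plot has at most a given number of inflections thus form a half-line, if there are any. This is the property needed to define a critical bandwidth in the manner of Silverman (1981). We have not studied the calibration of the resulting test.

Finally, Theorem 3.1 describes the effect of using too few components in empirical Bayes estimation. Let $\delta_P(x)$ and $\delta_{Q_p}(x)$ be the posterior means of the component mean under the two mixing distributions. In the normal model with known variance $\tau$, we have $\delta_P-\delta_{Q_p}=\tau(\log R)'$. In the Poisson model, $\delta_P(x)/\delta_{Q_p}(x)=R(x+1)/R(x)$. In both models, if (2) holds and $P\ne Q_p$, the difference between the two Bayes rules changes sign exactly $2p-1$ times, in the order $(-,+,\ldots,+)$.
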